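# A sharp prime number theorem for small-depth circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

For each $d\ge 2$ we prove that there is a $c>0$ such that the following holds whenever $s^{d-1}\le cn/\log n$. If a set of $n$-bit numbers is recognized by a circuit of depth $d$ and size $2^s$, and has density at least $2^{-cn/s^{d-1}}$, then it obeys the prime number theorem. For $s\ge 2\log n$ this density is best possible, apart from the value of $c$. We also prove the prime number theorem for every affine subspace of $\mathbb F_2^n$ whose codimension is at most a small constant times $n$. Both results are unconditional and come from one decomposition of the Fourier spectrum of the primes.

Keywords: Constant depth circuits, discrete Fourier transform, digits of primes.

## 1 Introduction

The Fourier spectrum of small-depth circuits is understood with unusual precision. Linial, Mansour and Nisan [14] showed that it is concentrated on small sets. Håstad [10], answering a question of Kalai, sharpened their bound and recalled circuits that limit how far it can be improved. Tal [21], building on [11, 12], closed the gap: for depth $d$ and size $2^s$, the mass on sets of size at least $t$ is at most $2^{1-\Omega(t/s^{d-1})}$.

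An exponentially small bound is valuable because it gives information about exponentially sparse sets. A circuit that accepts a fraction $2^{-cn/s^{d-1}}$ of the inputs must accept about equally many of each parity. With a larger constant in the exponent this is false.

Kalai [13] also asked whether such circuits can correlate with the primes. Let us say that a set $A$ of $n$-bit numbers *obeys the prime number theorem* if

$$\sum_{p\in A}\ln p=2\,|\{x\in A: x\text{ odd}\}|+o(|A|) \qquad (1)$$

as $n\to\infty$. Green [6] answered Kalai's question, in its formulation for the Möbius function, by combining [14] with the methods of Harman and Kátai [7]. Bourgain [1] then bounded all Fourier coefficients of that function. These estimates have additive errors $2^{-O(\sqrt n)}$ at best, and give no information about sparser sets.

Sets of density $2^{-\Theta(n)}$ have been treated when they have a special form. Bourgain [2] and Swaenepoel [20] prescribed a positive proportion of the digits, and Maynard [16] forbade a digit in a large base. For conditions on digit sums, which give sets of positive density, see [15, 18].

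We prove that the primes behave like parity all the way down to the density at which parity gives way. Fix $d\geq2$, let $c=c(d)>0$ be small, and suppose $s^{d-1}\le cn/\log n$. Then (1) holds for every set of density at least $2^{-cn/s^{d-1}}$ that is recognized in depth $d$ and size $2^s$. If also $s\ge 2\log n$, the largest density of such a set of odd numbers containing no prime is therefore

$$2^{-\Theta(n/s^{d-1})},$$

the lower bound coming from the circuits recalled in [10].

We also prove (1) for all affine subspaces of $\mathbb F_2^n$ of codimension at most $cn$, for a small absolute $c>0$. Thus the prescribed digits in Bourgain's theorem can be replaced by arbitrary parities of digits.

The obvious plan would be to show that the nontrivial Fourier coefficients of the primes are exponentially small. This is very unlikely to be true, as it would imply that there are only finitely many Mersenne primes. We instead locate the obstruction. It comes from the waves $e^{2\pi i\theta x}$ where $\theta$ has odd denominator and a binary expansion that seldom changes digit. There are so few of these that their contribution is an absolutely convergent series. Its tail is small at every point, and hence gives an error proportional to $|A|$ however sparse $A$ is. What remains has exponentially small Fourier coefficients.

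Section 2 collects the tools. In Section 3 we construct the decomposition and bound the coefficients on small sets, and in Section 4 we apply this to circuits. Section 5 treats large sets and affine subspaces. In Section 6 we discuss to what extent the results are tight.

## 2 Preliminaries

Let $N=2^n$, where $n$ is large, and identify $0\le x<N$ with its digits $x_0,\dots,x_{n-1}$. We write $\log$ for the logarithm to base 2, $e(t)=e^{2\pi i t}$, and $\|t\|$ for the distance from $t$ to the nearest integer. The notation $X\ll Y$ means $X=O(Y)$.

Circuits have $\wedge$-gates and $\vee$-gates of unbounded fanin, with negations at the inputs. The size is the number of gates, and we assume $s\ge1$.

### 2.1 Restrictions

A restriction $\rho\in\mathcal R_\tau$ leaves each variable free with probability $\tau$ and otherwise gives it a uniform value, independently. Let $DT(f)$ be the decision tree depth of $f$.

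**Definition 2.1** [19] *Let $K\ge1$. A function $f:\{0,1\}^n\to\{0,1\}$ is $K$-critical if $\Pr_{\rho\in\mathcal R_\tau}[DT(f|_\rho)>t]\le(\tau K)^t$ for all $\tau$ and all integers $t\ge0$.*

**Lemma 2.2** *A CNF or DNF of width $k$ is $5k$-critical* [9]. *A function computed in depth $d\ge2$ and size $2^s$ is $C_ds^{d-1}$-critical, where $C_d$ depends only on $d$* (see [19, 8], which build on [11]).

With $\tau=1/(2K)$, a $K$-critical function satisfies

$$\Pr[DT(f|_\rho)\ge t]\le 2^{1-t}\quad\text{for all real }t>0. \qquad (2)$$

### 2.2 Fourier transforms

For a function $f$ on $v$ digits we use two transforms,

$$\hat f_\alpha=E_x[f(x)\chi_\alpha(x)],\qquad \tilde f(\xi)=E_x[f(x)e(-\xi x)],$$

where $\chi_\alpha(x)=(-1)^{\sum_{i\in\alpha}x_i}$ and $\xi$ is real. We put $\langle f,g\rangle=E[f\bar g]$.

By [14], in the form of Lemma 2.4 of [10], the Fourier mass of a Boolean function on sets of size at least $t$ is at most $2\Pr[\deg(f|_\rho)\ge \tau t/2]$ when $\tau t>8$. Together with (2) this gives the following.

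**Lemma 2.3** *If $f$ is $K$-critical and $t>16K$ is an integer, then $\sum_{|\alpha|\ge t}\hat f_\alpha^2\le 4\cdot 2^{-t/(4K)}$.*

A *product function* has the form $w(x)=e(\sum_j t_jx_j)$. It satisfies

$$|\tilde w(\xi)|=\prod_j|\cos\pi(t_j-2^j\xi)|.$$

It has a *break* at $j\ge1$ if $t_j\equiv 2t_{j-1}+\frac12 \pmod 1$. Thus $\chi_\alpha$ has a break at each nonzero element of $\alpha$. It has *$r$ pieces* if the positions can be divided into $r$ intervals inside which $t_j\equiv2t_{j-1}$. Define

$$\Gamma(w)=\sup_\xi\sum_{k=0}^{2^v-1}|\tilde w(\xi+k2^{-v})|.$$

Estimates of the following kind are standard in the study of digits [1, 15].

**Lemma 2.4** *Let $w$ be a product function on $v$ digits.*

1. *If $w$ has $r$ pieces then $\Gamma(w)\le(3v/r)^r$.*
2. *In all cases $\Gamma(w)^2\le2\cdot2^{0.9v}$.*
3. *If $w$ has $b$ breaks then $|\tilde w(\xi)|\le2^{-b/6}$ for all $\xi$.*

**Proof:** Let $w_1$ be the factor of $w$ on the lowest $v_1$ digits and $w_2$ the factor on the other $v_2$. Then

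$$\tilde w(\xi)=\tilde w_1(\xi)\,\tilde w_2(2^{v_1}\xi). \qquad (3)$$

Summing first over $k$ in a fixed class modulo $2^{v_2}$ gives $\Gamma(w)\le\Gamma(w_1)\Gamma(w_2)$.

On a single piece of length $l$ the transform is a geometric sum, so $\Gamma\le2+\sum_{j\le2^{l-1}}1/j\le3l$. Part 1 follows from the inequality between the arithmetic and geometric means.

On one digit $\Gamma\le\sqrt2$. On two digits the sum has the form

$$|\cos b|\sqrt{1+|\sin2a|}+|\sin b|\sqrt{1+|\cos2a|}\le\sqrt{2+\sqrt2}<2^{0.9},$$

and part 2 follows.

At a break $j$, the factors $j-1$ and $j$ have a product of the form $|\cos a\sin2a|\le4/\sqrt{27}<2^{-1/3}$. At least $b/2$ of these pairs are disjoint, which gives part 3. ■

### 2.3 Primes

Let $\vartheta(x)=\ln x$ if $x$ is an odd prime, and $\vartheta(x)=0$ otherwise. On $[0,N)$ it differs from the von Mangoldt function by $O(\sqrt N)$ in total, which is negligible throughout. We quote three results, in which $0<\kappa<1/2$ is a sufficiently small absolute constant.

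**Theorem 2.5** (Vinogradov, Vaughan; see [3, Ch. 25]) *If $\gcd(a,q)=1$, $q\le N$ and $|\xi-a/q|\le q^{-2}$, then*

$$|\tilde\vartheta(\xi)|\ll n^4\left(q^{-1/2}+N^{-1/5}+(q/N)^{1/2}\right).$$

**Theorem 2.6** (Gallagher [4]; see [17, Lemma 4.3]) *For every interval $I\subseteq[0,N]$ of length at least $N^{1-\kappa}$,*

$$\sum_{\psi}\Big|\sum_{p\in I}\psi(p)\ln p\Big|\ll|I|,$$

*where $\psi$ ranges over the primitive Dirichlet characters of conductor at most $N^\kappa$.*

The published estimate is stronger. It subtracts main terms for the trivial character and for a possible exceptional character, and each of these is $O(|I|)$.

**Theorem 2.7** [2, 20] *Fix at most $\kappa n$ digits, including $x_0=1$. The average of $\vartheta$ over the resulting subcube is $2+o(1)$, uniformly.*

We need this only when the fixed digits are at the two ends, so that the subcube is an arithmetic progression.

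## 3 Fourier coefficients on small sets

Let $\lambda_0<1/16$ be defined by $H(8\lambda_0)=1/20$, where $H$ is the binary entropy, and fix $0<\lambda\le\lambda_0$. Put

$$\eta=\min(\kappa,\lambda)/25,\qquad Q=2^{\lfloor\eta n\rfloor},\qquad B=Q^5,\qquad M=N/B^2=2^m.$$

Then $m\ge n/2$ and $M\ge Q^{15}$. Call the lowest $\log B$ and the highest $\log B$ digits *outer*, and the others *middle*. We write $x=u+By$, where $u$ is the contribution of the outer digits and $0\le y<M$. A set $\alpha$ of positions splits into its outer part $\alpha_0$ and its middle part $\alpha_1$.

Call $\theta\in[0,1)$ *slow* if

$$\sum_{i<m}\sin^2(\pi2^i\theta)\le\lambda m.$$

Let $\Theta$ be the set of slow fractions whose reduced denominator $q_\theta$ is odd and at most $Q$. It contains $0$. With $e_\theta(y)=e(\theta y)$, define

$$c_\theta(u)=E_y\big[\vartheta(u+By)\overline{e_\theta(y)}\big],\qquad g(x)=\sum_{\theta\in\Theta}c_\theta(u)e_\theta(y),\qquad h=\vartheta-g.$$

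**Theorem 3.1** *The decomposition $\vartheta=g+h$ has the following properties.*

1. *$c_0=2x_0+o(1)$ uniformly.*
2. *For every $R\ge1$ we have $\sum_{\theta\in\Theta,\ q_\theta>R}\|c_\theta\|_\infty\ll R^{-1/5}$, with an absolute constant. Every nonzero $\theta\in\Theta$ has $q_\theta>2^{1/(4\lambda)-1}$.*
3. *There are $\epsilon,\gamma>0$, depending only on $\lambda$, such that $\sum_{|\alpha|\le\epsilon n}|\hat h_\alpha|\le N^{-\gamma}$.*

**Remark 3.2** *Theorem 2.6 is used for a problem about binary digits in [5]. The choice of a good window in the next proof is modelled on the use in [2] of a window with few prescribed digits. Here the window depends only on the frequencies, so one decomposition serves all sets $A$.*

**Lemma 3.3** *For $1\le R\le Q$, the number of $\theta\in\Theta$ with $q_\theta\le R$ is $O(R^{1/10})$.*

**Proof:** Say that $\theta$ *changes* at $i$ if its binary digits number $i+1$ and $i+2$ after the point differ. Then $\sin^2(\pi2^i\theta)\ge1/2$, so a slow $\theta$ changes at no more than $2\lambda m$ of the indices $i<m$.

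Let $v=\lceil2\log R\rceil+1$, so that $v\le m/2$. For a random integer $0\le j\le m/2$, the first $v$ digits of $2^j\theta \bmod 1$ contain on average at most $4\lambda v$ changes. By Markov's inequality, some $j$ gives at most $8\lambda v$ changes for at least half of the fractions being counted.

Multiplication by $2^j$ permutes the fractions with odd denominator at most $R$. Two such fractions differ by at least $R^{-2}$, so each is determined by its first $v$ digits. There are at most $2\cdot2^{H(8\lambda)v}\le 2\cdot2^{v/20}$ strings with at most $8\lambda v$ changes, and the lemma follows. ■

**Lemma 3.4** *For $\theta\in\Theta$ we have $\|c_\theta\|_\infty\ll q_\theta^{-1/3}$.*

**Proof:** Write $q=q_\theta$. If $u$ is even then $c_\theta(u)=0$, so let $u$ be odd. The numbers $x=u+By$ form a residue class modulo $B$ in an interval $I$ of length $BM=N/B$. Since $B$ is invertible modulo $q$, on this class $\overline{e_\theta(y)}$ is a unimodular constant times $e(ax/q)$, where $\gcd(a,q)=1$.

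For $p\nmid2q$, expand $e(ap/q)$ in characters modulo $q$. The coefficients are Gauss sums divided by $\varphi(q)$, so their absolute values are at most $\sqrt q/\varphi(q)$. Expand the condition $p\equiv u \pmod B$ in characters modulo $B$, with coefficients of absolute value $2/B$. This gives

$$|c_\theta(u)|\le\frac{2\sqrt q}{\varphi(q)|I|}\sum_{\psi \bmod qB}\Big|\sum_{p\in I}\psi(p)\ln p\Big|+\frac{\ln q}{M}.$$

The characters here are induced by distinct primitive characters of conductor at most $Q^6\le N^\kappa$. Passing to those changes the sum over $\psi$ by at most $qB\ln(2q)\le|I|$. Theorem 2.6 now gives $|c_\theta(u)|\ll\sqrt q/\varphi(q)\ll q^{-1/3}$. ■

**Proof of Theorem 3.1:** Part 1 is Theorem 2.7. The sum in part 2 is bounded by applying the two lemmas on dyadic ranges of $q_\theta$, since $1/3-1/10>1/5$.

If $\theta\in\Theta$ is nonzero then $\|2^i\theta\|\ge1/q_\theta$ for all $i$, and this distance doubles at each step while it is below $1/4$. Hence among any $L=\lceil\log q_\theta\rceil$ consecutive indices, one has $\sin^2(\pi2^i\theta)\ge1/2$. It follows that $\lambda m\ge m/(4L)$, which completes part 2.

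For part 3, choose $0<\epsilon\le\lambda/4$ so small that there are at most $Q^{1/10}$ sets of size at most $\epsilon n$, and that $(3n/r)^r\le Q^{1/10}$ for $1\le r\le2\epsilon n+3$. Fix $\alpha$ with $|\alpha|\le\epsilon n$. The map taking $\vartheta$ to $g$ is self-adjoint, so $\hat h_\alpha=\langle\vartheta,\phi\rangle$, where

$$\phi(x)=\chi_{\alpha_0}(u)\phi_1(y),\qquad \phi_1=\chi_{\alpha_1}-\sum_{\theta\in\Theta}\langle\chi_{\alpha_1},e_\theta\rangle e_\theta .$$

By Parseval's identity modulo $N$,

$$|\hat h_\alpha|\le\sum_\xi|\tilde\vartheta(\xi)|\,|\tilde\phi(\xi)|, \qquad (4)$$

where $\xi$ ranges over the multiples of $1/N$ in $[0,1)$.

The function $\phi$ is a combination of $O(Q^{1/10})$ product functions, with coefficients bounded by 1. Each has at most $2|\alpha|+3$ pieces. Thus $\|\phi\|_\infty\ll Q^{1/10}$, and Lemma 2.4 gives $\sum_\xi|\tilde\phi(\xi)|\ll Q^{1/5}$.

For each $\xi$, Dirichlet's theorem gives a reduced fraction $a/q$ with $q\le N/Q$ and $|\xi-a/q|\le Q/(qN)$. By Theorem 2.5, the $\xi$ with $q>Q$ contribute $O(n^4Q^{-1/2}Q^{1/5})$ to (4).

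There are $O(Q^2)$ remaining values of $\xi$. For each of them, $\theta'=Ba/q \bmod 1$ has an odd denominator at most $Q$, and $|(\xi-a/q)By|\le Q/B$. Therefore

$$|\tilde\phi(\xi)|\le|\langle\phi_1,e_{\theta'}\rangle|+O(Q^{-3}).$$

For $\theta\ne\theta'$ in $\Theta$ we have $|\langle e_\theta,e_{\theta'}\rangle|\le Q^2/M$. These terms together contribute $O(Q^{-3})$ to $\langle\phi_1,e_{\theta'}\rangle$. If $\theta'$ is slow, the other two terms cancel. If it is not slow, the only other term is

$$|\langle\chi_{\alpha_1},e_{\theta'}\rangle|\le\prod_{i<m,\ i\notin\alpha_1}|\cos\pi2^i\theta'|\le e^{-(\lambda m-\epsilon n)/2}\le e^{-\lambda n/8}\le Q^{-3},$$

where the middle positions are numbered from 0. Since $|\tilde\vartheta|\le n$, the remaining $\xi$ contribute $O(n/Q)$ to (4).

We conclude that $|\hat h_\alpha|\ll n^4Q^{-3/10}$. The sum over $\alpha$ is then $O(n^4Q^{-1/5})$, as required. ■

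## 4 Primes accepted by a circuit

**Theorem 4.1** *There is an absolute $c>0$ with the following property. Suppose that the indicator function of $A\subseteq[0,N)$ is $K$-critical, where $K\le cn/\log n$, and that $|A|\ge2^{-cn/K}N$. Then $A$ satisfies (1), uniformly in $A$ and $K$.*

By Lemma 2.2 we get our main result.

**Corollary 4.2** *For each $d\ge2$ there is a $c>0$ such that (1) holds for every set of density at least $2^{-cn/s^{d-1}}$ recognized in depth $d$ and size $2^s$, provided $s^{d-1}\le cn/\log n$. For a CNF or DNF of width $k$ and arbitrary size, the same holds with $k$ in place of $s^{d-1}$.*

This is of interest even for constant $k$. For example, the numbers whose $n$ digits avoid a given block of length $k$ have density $2^{-O(n2^{-k})}$, by the local lemma. They thus obey the prime number theorem once $k$ is a large constant.

We first record what must be checked about a set. Take $\lambda=\lambda_0$ in Theorem 3.1.

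**Lemma 4.3** *Let $A$ have indicator function $f$ and density $\mu\ge N^{-1/2}$. Then (1) holds provided that*

*(a) $E[fh]=o(\mu)$, and*

*(b) $E_u|E_y[f(u+By)e_\theta(y)]|=o(\mu)$ for each fixed fraction $\theta\in(0,1)$ with odd denominator.*

**Proof:** We have

$$E[f\vartheta]=E[fc_0]+\sum_{\theta\in\Theta\setminus\{0\}}E[fc_\theta e_\theta]+E[fh].$$

The first term is $2E[fx_0]+o(\mu)$ and the last is $o(\mu)$. Fix $R$. The terms with $q_\theta\le R$ contribute $o(\mu)$ by (b), and the others contribute $O(R^{-1/5}\mu)$ by Theorem 3.1. Since $R$ is arbitrary and the prime 2 is negligible, (1) follows. ■

**Proof of Theorem 4.1:** Let $c=\min(\epsilon/24,1/64)$, with $\epsilon$ from Theorem 3.1. The hypotheses say that both $n$ and $1/\mu$ are at most $2^{cn/K}$.

To prove (a), split $E[fh]=\sum_\alpha\hat f_\alpha\hat h_\alpha$ at size $\epsilon n$. For the small sets use $|\hat f_\alpha|\le\mu$. For the large sets use Cauchy–Schwarz and Lemma 2.3, noting that $\|h\|_2\le n$ because $\|g\|_\infty=O(1)$. We obtain

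$$|E[fh]|\le\mu N^{-\gamma}+2n\,2^{-\epsilon n/(8K)}\le\mu(N^{-\gamma}+2/n).$$

To prove (b), write the quantity as $E[f(x)z(u)e_\theta(y)]$ with $|z(u)|=1$. Apply a restriction from $\mathcal R_\tau$ with $\tau=1/(2K)$, and put $t=\tau m/4\ge n/(16K)$. Call the restriction *bad* if $DT(f|_\rho)\ge t$ or if fewer than $2t$ middle digits are free. By (2) and the Chernoff bound, this has probability at most $2^{1-t}+e^{-t/2}=o(\mu)$.

For any other restriction, the decision tree divides the accepted inputs into subcubes that each have at least $t$ free middle digits. Averaging $z(u)e_\theta(y)$ over one such digit gives a factor of absolute value $|\cos\pi2^i\theta|\le\cos(\pi/q_\theta)$. These restrictions therefore contribute at most $\mu\cos(\pi/q_\theta)^t$. This is $o(\mu)$, since $t\ge\log n$. ■

## 5 Fourier coefficients on large sets

Parities have no Fourier concentration, so to handle them we must bound the remaining coefficients of $h$. The outcome is an inequality for arbitrary functions.

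**Theorem 5.1** *For every $\delta>0$ there is a $\gamma>0$ such that, for all large $n$ and every $f:\{0,1\}^n\to\mathbb C$,*

$$\big|E[f\cdot(\vartheta-2x_0)]\big|\le\delta\,E|f|+2^{-\gamma n}\sum_\alpha|\hat f_\alpha|.$$

In particular, the left side is $o(E|f|)$ for all real polynomials $f$ of degree $o(n)$ in the digits.

**Theorem 5.2** *There is an absolute $c>0$ such that (1) holds uniformly for all affine subspaces of $\mathbb F_2^n$ of codimension at most $cn$.*

The additional ingredient is the next lemma. Its proof follows the method of Mauduit and Rivat [15], with the choice of windows made by Bourgain [1]. We give the details because we need a power saving and general product functions.

**Lemma 5.3** *For every $0<\epsilon\le1$ there is a $\gamma>0$ such that $|E[\vartheta w]|\le N^{-\gamma}$ for every product function $w$ on $n$ digits with at least $\epsilon n$ breaks, once $n$ is large.*

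**Proof:** Extend $w$ with period $N$. We use throughout that a number of size $O(N)$ has $N^{o(1)}$ divisors.

*Reduction to bilinear sums.* Let $U=N^{\epsilon/20}$. By Vaughan's identity [3, Ch. 24],

$$\Big|\sum_{x<N}\vartheta(x)w(x)\Big|\ll\sqrt N+n\sum_{a\le U^2}\max_I\Big|\sum_{x\in I,\ a|x}w(x)\Big|+\Big|\sum_{a,b>U,\ ab<N}\beta_a\beta'_bw(ab)\Big|,$$

where $I$ ranges over subintervals of $[0,N)$ and $|\beta_a|,|\beta_b'|\le N^{o(1)}$. Detect $a|x$ and $x\in I$ by additive characters. Lemma 2.4 then bounds each sum over $I$ by $O(nN^{1-\epsilon/6})$, so the middle term is small enough.

For the last term we show that there is a $\gamma_1=\gamma_1(\epsilon)>0$ with

$$\Big|\sum_{a=1}^X\sum_{b=1}^Y\beta_a\beta'_bw(ab)\Big|\le N^{1-\gamma_1} \qquad (5)$$

whenever $|\beta_a|,|\beta'_b|\le1$ and $U\le X\le Y$ are powers of two with $XY\le4N$.

To see that this suffices, split both variables dyadically and cut each range of $a$ into about $N^{\gamma_1/2}$ equal intervals. On an interval starting at $a_0$, replace the condition $ab<N$ by $a_0b<N$. In each dyadic range this affects $O(N^{1-\gamma_1/2}+N/U)$ pairs, and (5) applies to each interval.

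*Choice of a window.* We may assume $XY>N^{1-\epsilon/2}$, as (5) is otherwise trivial. Then at least $\epsilon n/2$ breaks lie below position $\log XY$. Put

$$\sigma=\epsilon^2/360,\qquad R=2^{\lfloor\sigma n/50\rfloor},\qquad 2^l=XR^2.$$

Consider windows of positions $[i,j)$, where $j=i+l$ and either $i=0$ or $X/R^2\le2^i\le Y/R^2$. They satisfy $2^j\le XY$. At most $30/\epsilon$ of them suffice to cover all pairs of adjacent positions below $\log XY$. Hence one of them contains $\epsilon^2n/60$ breaks together with the preceding positions.

Fix this window. Let $w'$ be the product function on $j$ digits obtained from $w$ by keeping only the factors in the window, extended with period $2^j$. By Lemma 2.4,

$$W(\nu):=|\widetilde{w'}(\nu/2^j)|\le N^{-\sigma}.$$

Divide $[1,Y]$ into progressions with $R$ terms and difference $2^i$. Apply Cauchy–Schwarz over $a$ and the choice of progression. This gives

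$$|E_{a,b}[\beta_a\beta_b'w(ab)]|^2\le\frac1R+2\max_{1\le r<R}E_b\big|E_a\big[w(a(b+r2^i))\overline{w(ab)}\big]\big|. \qquad (6)$$

The number $ar2^i$ is a multiple of $2^i$ and is less than $2^j/R$. Adding it to $ab$ changes only digits in the window, unless the top $\log R$ digits of $ab$ in the window are all 1. By the divisor bound, we may replace $w$ by $w'$ on the right of (6) at a cost of $N^{o(1)}/R$.

*Fourier expansion.* If $i=0$ we keep all frequencies $\nu$ of $w'$ modulo $2^l$. If $i>0$ we keep those with $|\nu|\le XR^4$.

In the latter case $w'$ does not depend on the lowest $i$ digits. Let $w_0$ be its factor on the window. Then (3) gives $W(\nu)\le(2^l/|\nu|)\,|\tilde w_0(\nu/2^l)|$ for $0<|\nu|\le2^{j-1}$. By Parseval's identity the discarded part has mean square $O(R^{-2})$. By the divisor bound, discarding it again costs $N^{o(1)}/R$.

Put $\Delta(t)=\min(1,1/(X\|t\|))$. After summing over $a$, it remains to bound

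$$\sum_{\nu,\nu'}W(\nu)W(\nu')\,E_b\,\Delta\Big(\frac{(\nu-\nu')b}{2^j}+\frac{\nu r}{2^l}\Big). \qquad (7)$$

Define the *height* $q(z)$ of $z=\nu-\nu'$ to be its additive order modulo $2^l$ if $i=0$, and $\max(1,|z|)$ if $i>0$. We claim that, for all real $t$ and integers $0\le v\le j$,

$$E_b\,\Delta(zb/2^j+t)\ll nR^8/q(z), \qquad (8)$$

$$\sum_{q(\nu-\nu')\le2^v}W(\nu)W(\nu')\ll2^{0.9v}. \qquad (9)$$

For (8), note that the sum of $\Delta$ over points that are $\zeta$-separated modulo 1, with $\zeta\ge2^{-j}$, is $O(1+n/(X\zeta))$.

- If $i=0$, divide the range of $b$ into blocks of length $q=q(z)\le XR^2$. This gives the bound $O((1/q+1/Y)(1+nq/X))=O(nR^4/q)$.
- If $i>0$ and $z\ne0$, put $\zeta=|z|/2^j\le2R^4/X$ and use blocks of length $\lfloor1/\zeta\rfloor$. Since $XY\zeta\ge|z|$ and $|z|\le2XR^4$, the bound is

$$\ll\Big(\zeta+\frac1Y\Big)\frac{nR^4}{X\zeta}\ll\frac{nR^8}{|z|}.$$

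The case $z=0$ is trivial.

For (9), factor $w'$ into $w_1$ and $w_2$ as in (3).

- If $i=0$, let $w_1$ have $v$ digits. The sum of $W$ over the class of $\nu$ modulo $2^{l-v}$ is at most $\Gamma(w_1)|\tilde w_2(\nu/2^{l-v})|$. Square, sum over the classes, and use Parseval's identity and Lemma 2.4.
- If $i>0$, let $w_2$ have $v$ digits, and divide the frequencies into intervals $J$ of length $2^v$. The left side of (9) is at most

$$3\sum_J\Big(\sum_{\nu\in J}W(\nu)\Big)^2\le3\,\Gamma(w_2)^2\sum_J\max_{\nu\in J}|\tilde w_1(\nu/2^j)|^2.$$

The last sum is $O(1)$, by the large sieve inequality [3, Ch. 27] applied to alternate intervals. Lemma 2.4 completes the proof of (9).

By (8) and (9), summed dyadically, the pairs of height greater than $R^{90}$ contribute $O(nR^8R^{-9})$ to (7).

There are $O(R^{90})$ other values of $z$. Fix one of them and fix $b$. As $\nu$ varies, $\nu r/2^l$ takes each value modulo 1 at most $O(R^3)$ times, and these values are $2^{-l}$-separated. The sum of $\Delta$ over $\nu$ is therefore $O(nR^5)$. These pairs contribute $O(nR^{95}N^{-2\sigma})=O(n/R)$.

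Thus (6) is at most $N^{o(1)}/R$, which proves (5) and the lemma. ■

**Lemma 5.4** *For each $0<\lambda\le\lambda_0$ there is a $\gamma>0$ such that $|\hat h_\alpha|\le N^{-\gamma}$ for every $\alpha$, once $n$ is large.*

**Proof:** By Theorem 3.1 we may assume $|\alpha|>\epsilon n$. Lemma 5.3 bounds $\hat\vartheta_\alpha$, so it remains to consider

$$\hat g_\alpha=\sum_{\theta\in\Theta}E[c_\theta\chi_{\alpha_0}]\;E[e_\theta\chi_{\alpha_1}].$$

If $|\alpha_1|\ge\epsilon n/2$, the second factor is exponentially small by Lemma 2.4, while $\sum_\theta\|c_\theta\|_\infty=O(1)$.

Otherwise $|\alpha_0|\ge\epsilon n/2$. The first factor equals $E[\vartheta w]$ for the product function $w=\chi_{\alpha_0}\overline{e_\theta}$, which has at least $|\alpha_0|-2$ breaks. It is therefore at most $N^{-\gamma'}$ in absolute value, for some $\gamma'>0$. Use this for the at most $N^{2\gamma'/3}$ fractions with $q_\theta\le N^{\gamma'/3}$, and use part 2 of Theorem 3.1 for the rest. ■

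**Proof of Theorem 5.1:** By parts 1 and 2 of Theorem 3.1, we can choose $\lambda$ so that $\|g-2x_0\|_\infty\le\delta$ for large $n$. Write $\vartheta-2x_0=(g-2x_0)+h$ and apply Lemma 5.4. ■

**Proof of Theorem 5.2:** Take $\lambda=\lambda_0$ and $c=\min(\gamma/2,1/128)$, with $\gamma$ from Lemma 5.4. We check the conditions of Lemma 4.3. The indicator function of an affine subspace has $\sum_\alpha|\hat f_\alpha|=1$, so $|E[fh]|\le N^{-\gamma}=o(\mu)$. This is (a).

For (b), fix $u$. The accepted values of $y$, if there are any, form a coset $V$ of a subspace $V_0\subseteq\mathbb F_2^m$ of codimension $r\le m/64$. It suffices to show that $E_{y\in V}[e_\theta(y)]=o(1)$ uniformly. Writing $Z$ for the support of $z$, we have

$$|E_{y\in V}[e_\theta(y)]|^2=E_{z\in V_0}E_{y\in V}\Big[e\Big(\theta\sum_{i\in Z}2^i(1-2y_i)\Big)\Big].$$

Let $Z'$ be the union of the supports of those vectors of $V_0^\perp$ that are supported in $Z$. The digits $y_i$ with $i\in Z\setminus Z'$ are uniform, and independent of each other and of the digits in $Z'$. Hence the inner average has absolute value at most $\cos(\pi/q_\theta)^{|Z\setminus Z'|}$.

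Suppose $|Z\setminus Z'|<m/8$. Then $|Z|<m/4$ or $|Z'|>m/8$. In the second case, averaging over the vectors of $V_0^\perp$ supported in $Z$ shows that one of them has weight above $m/16$. For uniform $z\in\mathbb F_2^m$, these two events have total probability at most $e^{-m/8}+2^{r-m/16}$. For $z\in V_0$ the probability is at most $2^r$ times as large, which is still $o(1)$. This proves (b). ■

## 6 Circuits avoiding the primes

The folklore circuits in Section 5 of [10] control parity on a sparse set. Working modulo 3 instead, they avoid the primes.

**Theorem 6.1** *Fix $d\ge2$, and suppose $s\ge2\log n$ and $s^{d-1}\le n$. For large $n$ there is a circuit of depth $d$ and size at most $2^s$ that accepts only odd composite numbers, and accepts a fraction $2^{-O_d(n/s^{d-1})}$ of all inputs.*

**Proof:** Let $k=\lfloor s/4\rfloor$. Require $x\equiv9\pmod{16}$. Cut the remaining digits into consecutive blocks of length $k^{d-1}$, the last possibly shorter, and require each block to represent a multiple of 3. Every accepted number is an odd multiple of 3 and is at least 9. The density is at least $\frac1{16}3^{-\lceil n/k^{d-1}\rceil}$.

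Compute the residue of each block along a tree of depth $d-1$ and fanout at most $k$, with one indicator for each residue at each node. Such an indicator has both a monotone DNF and a monotone CNF, with at most $3^k$ terms or clauses, in the indicators of the children.

Use a CNF at the root and alternate downwards. Adjacent levels merge, leaving depth $d$. The conjunction of all the requirements merges with the top level. The number of gates is $O(dn3^k)$, which is at most $2^s$. ■

Thus the density in Corollary 4.2 has the right exponent. The condition $s^{d-1}\le cn/\log n$ is a logarithmic factor short of the range known for parity. The loss occurs because $\|h\|_2$ is unbounded, and we do not know whether it can be removed.

Finally we explain the term $\delta E|f|$ in Theorem 5.1. Suppose that $q=2^L-1>1$ is squarefree, and let $f(x)=e(x/q)$. By the prime number theorem for progressions, $E[f\cdot(\vartheta-2x_0)]$ tends to $\pm1/\varphi(q)$. On the other hand $\sum_{i<L}2^i/q=1$, so

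$$\sum_\alpha|\hat f_\alpha|=\prod_{i<n}\big(|\cos(\pi2^i/q)|+|\sin(\pi2^i/q)|\big)\le e^{\pi(n/L+1)}.$$

Hence some Fourier coefficient of $\vartheta-2x_0$ has size $\Omega_L(e^{-\pi n/L})$. Theorem 5.1 with $\delta=0$ would therefore imply that only finitely many numbers $2^L-1$ are squarefree.
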